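# A Sharp Threshold at $\epsilon^{-3/2}$ for Batched Synthesis of Probabilistic Controlled Invariant Sets in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many transitions are needed to synthesize a probabilistic controlled invariant set (PCIS) of an unknown $d$-dimensional linear MDP when a simulator is queried in $k$ batches. The output must be an $(N,\epsilon)$-PCIS that contains every $(N,\epsilon/2)$-PCIS. For a budget of order $\epsilon^{-a}$, as $\epsilon\to0$, we prove a sharp threshold at $a=3/2$. If $a>3/2$, a number of batches depending only on $a$ suffices. If $1<a<3/2$, then $\Theta_a(d)$ batches are necessary and sufficient. For $d\ge41$, the optimal exponent with $k$ batches is $1+\Theta(\min\{1,d/k\})$. In contrast, a given set can be certified with exponent $1+1/k$ in every dimension. The hard instances have state and action spaces that grow with $1/\epsilon$, and the upper bounds count samples rather than computation.

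## I. Introduction

A shield protects a reinforcement learning (RL) agent by keeping it in a set from which safe operation can continue. For stochastic systems, a natural choice is an $(N,\epsilon)$-PCIS: a set in which the state can be kept for $N$ steps with probability at least $1-\epsilon$ [2]. Hashimoto et al. [1] recently showed how to obtain such sets from data in a linear MDP. They search for a fixed point of a conservative safety operator and certify it on independent data.

Safety requirements make $\epsilon$ small, so the dependence of the data requirement on $\epsilon$ is critical. No sample complexity is stated in [1], but its confidence terms decay no faster than $T^{-1/2}$ with $T$ transitions. They fall below $\epsilon$ only when $T$ is of order $\epsilon^{-2}$, whereas a single event of probability $\epsilon$ can be detected with about $\epsilon^{-1}$ trials. How much of this gap can be closed?

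We show that the answer depends on how often the sampling plan may be revised. The difficulty comes from the fixed point. Deleting a state changes which transitions count as failures, and hence which state-action pairs are informative. Such changes can be chained, and anticipating even one link can cost nearly $\epsilon^{-3/2}$ transitions. Conversely, slightly more than $\epsilon^{-3/2}$ transitions suffice to evaluate all relevant candidate sets at once. Table I summarizes the outcome.

**Table I.** Worst-case number of batches, for fixed $N$ and $d\ge41$, as $\epsilon\to0$.

| Budget | Synthesis of a near-maximal PCIS | Certification of a given set |
|---|---|---|
| $\epsilon^{-a}$, $a>3/2$ | $O_a(1)$ | $O_a(1)$ |
| $\epsilon^{-a}$, $1<a<3/2$ | $\Theta_a(d)$ | $O_a(1)$ |
| $\epsilon^{-1}\log^4(1/\epsilon)$ | $\Theta\big(d\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ | $O\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ |

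**Related work.** On the control side, [2] computes PCISs for known models, and [3] computes almost-invariant sets of deterministic black-box systems from samples. For tabular chance-constrained MDPs with bounded successor support, [4] gives nearly matching bounds with an inverse-square dependence on the safety margin. These works do not address the trade-off between samples and batches.

On the RL side, variance-weighted designs attain minimax rates for discounted linear MDPs at small accuracy [5]. The closest lower bounds concern limited adaptivity. Huang et al. [6] prove that $\widetilde\Omega(\min\{d,H\})$ deployments are needed in stationary linear MDPs with horizon $H$. Their obstruction is reaching deep states along trajectories, which a simulator removes. Johnson et al. [7] allow arbitrary queries and prove an $\Omega(\log\log d)$ bound in the broader model of linearly realizable values. Our bound is linear in $d$, holds for exact linear MDPs with arbitrary queries, and applies already at $N=1$.

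Several of our tools are borrowed. The lower bound follows the pattern of pointer chasing [8]. The upper bounds use barycentric spanners [9], exponential weights [10], leverage-based design in the spirit of [11], [12], and the determinant potential [13]. Batched versions of that potential appear in [6] and, for nonnegative predictions, in [14].

Our contributions are the following.

- We construct linear MDPs on which $k$ batches force an exponent of at least $3/2-10k/(d-3)$ when $d>20k+3$, and at least $1+\Omega(\min\{1,d/k\})$ when $d\ge41$.
- We attain exponent $3/2+3/(2r)$ with $r^2+1$ batches, whatever $d$ and $N$ are.
- We attain exponent $1+d/k$ for synthesis and $1+1/k$ for certification with $k$ batches.

All upper bounds have prefactors polynomial in $d$ and $N$ and independent of the numbers of states and actions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathsf 1_B$ for an indicator, $[t]_+=\max\{t,0\}$, and $u_{a:c}=(u_a,\dots,u_c)$. For a measure $\pi$, we write $\pi(g)=\int g\,d\pi$. Sets and functions of the state are Borel. The letter $C$ denotes a sufficiently large absolute constant.

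## II. Problem Setup

Consider an MDP with Borel state space $\mathcal X$, finite action set $\mathcal U$, and known safety set $\mathcal X_S\subseteq\mathcal X$. For $z=(x,u)$, let $P_z$ be the unknown law of the next state, and let $P_zg=\int g\,dP_z$.

**Assumption 1** (Linear MDP [1], [15]). There are a known map $\phi:\mathcal X\times\mathcal U\to\mathbb R^d$ with $\|\phi\|\le1$ and unknown signed measures $\nu_i$ with $\|\nu_i\|_{\rm TV}\le1$ such that $P_z=\sum_{i=1}^d\phi_i(z)\nu_i$.

The Lipschitz condition of [1] is not needed for our upper bounds. Our hard instances satisfy it with constant one when their finitely many states are placed at distinct integers.

For $\Omega\subseteq\mathcal X_S$, the least probability of leaving $\Omega$ within $j$ steps is given by $f_0^\Omega=\mathsf 1_{\Omega^c}$ and

$$
f_j^\Omega(x)=\begin{cases}\min_uP_{x,u}f_{j-1}^\Omega,&x\in\Omega,\\ 1,&x\notin\Omega.\end{cases}\tag{1}
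$$

**Definition 1** ($(N,\epsilon)$-PCIS [1], [2]). A set $\Omega\subseteq\mathcal X_S$ is an $(N,\epsilon)$-PCIS if $f_N^\Omega\le\epsilon$ on $\Omega$.

The function $f_j^\Omega$ can only increase when $j$ grows or $\Omega$ shrinks. In particular, a finite union of $(N,\epsilon)$-PCISs is an $(N,\epsilon)$-PCIS.

**Definition 2** (Batched procedure). A *$k$-batch procedure with budget $T$* submits at most $k$ lists of state-action pairs, of total length at most $T$. For each entry $z$ it receives an independent sample from $P_z$. A list and its length may depend on the answers to earlier lists and on internal randomness.

The empty set is always a PCIS, so a meaningful problem must also require the output to be large.

**Problem 1.** Under Assumption 1, given $N\ge1$ and $\epsilon,\delta\in(0,1)$, return with probability at least $1-\delta$ an $(N,\epsilon)$-PCIS that contains every $(N,\epsilon/2)$-PCIS.

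We use two standard facts. First, every nonempty $Z\subseteq\mathcal X\times\mathcal U$ has a *spanner* $z_1,\dots,z_d\in Z$ [9], meaning that

$$
P_z=\sum_{i=1}^dc_i(z)P_{z_i},\qquad |c_i(z)|\le2\qquad(z\in Z),\tag{2}
$$

with coefficients determined by $\phi$. Indeed, choose from $\phi(Z)$ a basis of its span whose absolute determinant is at least half the supremum, apply Cramer's rule, and pad with zero coefficients.

Second, Freedman's inequality [16] states the following for a martingale started at zero with increments bounded by $R$. For fixed $V,\iota>0$, the probability that its predictable variation is at most $V$ and its final absolute value exceeds $\sqrt{2V\iota}+R\iota$ is at most $2e^{-\iota}$.

## III. Main Results

### A. A lower bound for batched synthesis

The construction hides a string of digits, each with $M$ possible values. Each digit is encoded in a transition probability of order $\epsilon$. That probability is masked by a term of order at least $\epsilon M$ unless the action contains the correct previous digit. A learner who must guess the previous digit gains information of order $\epsilon/M$ per query. The $M$ masks have total mass about $\epsilon M^2$, which permits $M\approx\epsilon^{-1/2}$. To obtain longer chains, we let blocks of $h$ digits share features at different scales.

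**Theorem 1** (Lower bound). Let $m,h,b\ge1$ and $n\ge2$ be integers, and put

$$
k=bh,\qquad M=n^m,\qquad D=mn^2,\qquad W=64(k+1)D.
$$

Suppose that $W\le M$, $\epsilon(MW)^{2h}\le1$, and $d\ge(2m+2)b+3$. Then, for every $N\ge1$, any $k$-batch procedure that solves Problem 1 with $\delta=1/4$ on all $d$-dimensional linear MDPs has budget

$$
T\ge\frac{M}{\epsilon W^4}.
$$

*Proof.* **Step 1: distances between strings.** Let $G=\{0,\dots,n-1\}^m$ be the set of digits. For a string $v$ over $G$ and $R\ge2n$, define

$$
t_R(v)=D^{-1/2}\sum_{j\ge1}R^{1-j}v_j\in\mathbb R^m.
$$

Since $(n-1)\sum_{i\ge0}R^{-i}\le n$, we have $\|t_R(v)\|\le1$. For $v\in G^{h+1}$ and $\sigma\in G^r$ with $1\le r\le h+1$, put

$$
\Delta_R(v,\sigma)=DR^{2(r-1)}\|t_R(v)-t_R(\sigma)\|^2.
$$

Let $j$ be the first position at which $v$ and $\sigma$ differ, with $j=r+1$ if $\sigma$ is a prefix of $v$. The same geometric sum, together with $(n-1)/(R-1)\le1/2$, gives

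$$
\Delta_R(v,\sigma)\le DR^{2(r-j)},\qquad \Delta_R(v,\sigma)\ge\tfrac14R^{2(r-j)}\ \text{ if }j\le r.\tag{3}
$$

**Step 2: the MDPs.** The action set is $G^{k+1}$, and the unknown parameter is $\theta\in G^{k+1}$. Let $a(\ell)=1+h\lfloor(\ell-1)/h\rfloor$ for $\ell\ge1$, and let $a(0)=1$. The states are a sink $\circ$ and all pairs

$$
(\ell,\sigma),\qquad 0\le\ell\le k+1,\quad\sigma\in G^{\ell-a(\ell)+1}.
$$

Call $x_\ell^*=(\ell,\theta_{a(\ell):\ell})$ the *marked* state of layer $\ell$. Layer $0$ has only one state, so $\mathcal X_S=\mathcal X\setminus\{x_0^*\}$ does not depend on $\theta$.

Define the masks and signals by

$$
\begin{aligned}
\alpha_{\ell,\sigma}(u)&=4\epsilon M\,\Delta_{W\sqrt M}\big(u_{a(\ell):a(\ell)+h},\,\sigma\big),&&1\le\ell\le k,\\
\beta_\ell(u)&=8\epsilon\,\Delta_{\sqrt W}\big(u_{a(\ell):a(\ell)+h},\,\theta_{a(\ell):\ell+1}\big),&&0\le\ell\le k.
\end{aligned}
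$$

Let $K_u$ put mass $\alpha_{\ell,\sigma}(u)$ on $(\ell,\sigma)$, additional mass $\beta_\ell(u)$ on $x_\ell^*$, and the remaining mass on $\circ$.

The states $\circ$ and $x_0^*$ always move to $\circ$. At $(\ell,\sigma)$ with $\ell\ge1$, an action $u$ is executed unchanged unless $u_{a(\ell):\ell}=\sigma$. In that case, a fixed rule first replaces $u_\ell$ by a different digit. The next state has law $K_u$, where $u$ is the executed action.

**Step 3: Assumption 1 holds.** Each mask or signal has the form $w\|t-c\|^2$. Here $\|c\|\le1$, and $t$ is one of $2b$ vector-valued functions of $u$, one for each block and base. By (3), the term is at most $w$. The sum of all weights $w$ is at most

$$
kM^h\cdot4\epsilon MD(MW^2)^{h-1}+8(k+1)\epsilon DW^h\le\frac1{16W}+\frac1{8M^2}\le\frac1{8W}.
$$

Thus $K_u$ is a probability measure with $K_u(\circ)\ge1/2$.

Take two features equal to $1/2$, each paired with the unit mass at $\circ$. Add the feature $1/W$ and, for each of the $2b$ functions $t$, the features $t/W$ and $\|t\|^2/W$ of the executed action. Set the added features to zero at $\circ$ and $x_0^*$. This map does not depend on $\theta$, has $(2m+2)b+3$ coordinates, and satisfies $\|\phi\|^2\le1/2+(1+4b)/W^2\le1$.

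Expanding $\|t-c\|^2$ gives coefficients of absolute value at most $2$. Moving a unit mass from $\circ$ to another state has total variation $2$. Hence each remaining measure $\nu_i$ has total variation at most $4W/(8W)\le1$. Zero features pad the dimension to $d$.

**Step 4: the only correct output.** No $(N,\epsilon)$-PCIS contains a marked state. This is clear for $x_0^*$. At $x_\ell^*$ with $\ell\ge1$, every executed action has $u_j\ne\theta_j$ for some $j\le\ell$. By (3), it leads to $x_{j-1}^*$ with probability at least $\beta_{j-1}(u)\ge2\epsilon$. The claim follows by induction on $\ell$.

At an unmarked state $(\ell,\sigma)$, the action $\theta$ is executed unchanged. By (3), it leads to a marked state with probability at most

$$
4k\epsilon D/W^2+8(k+1)\epsilon D/W\le\epsilon/4.
$$

It leads to the sink with probability at least $1/2$. Repeating this action therefore visits a marked state with probability at most $\epsilon/2$ over any horizon. The unmarked states form an $(N,\epsilon/2)$-PCIS, which is consequently the only correct output. This set determines $\theta_{k+1}$.

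**Step 5: one digit per batch.** Draw $\theta$ uniformly, and let $\mathsf P$ be the joint law of $\theta$ and the run of the procedure. Define $\mathsf Q$ in the same way, except that in batch $i$ the masses $\beta_\ell$ with $\ell\ge i$ are moved to the sink.

Under $\mathsf Q$, the answers in batches $1,\dots,i$ depend on $\theta$ only through $\theta_{1:i}$. Hence the queries of batch $i$ are independent of $\theta_{i:k+1}$, and the output is correct with probability at most $1/M\le1/2$.

Consider a query in batch $i$ with executed action $u$, and let $p_\ell=K_u(x_\ell^*)$. Queries at $\circ$ and $x_0^*$ have identical answers in both experiments and can be ignored. Given $\theta$, the Kullback–Leibler divergence of the modified answer from the true one is at most their $\chi^2$ divergence, which is

$$
\sum_{\ell=i}^k\frac{\beta_\ell^2}{p_\ell}+\frac{\big(\sum_{\ell=i}^k\beta_\ell\big)^2}{K_u(\circ)}\le2\sum_{\ell=i}^k\frac{\beta_\ell^2}{p_\ell}.\tag{4}
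$$

Here $0/0=0$, and the inequality uses Cauchy–Schwarz and $\sum_\ell p_\ell\le K_u(\circ)$.

If $u$ and $\theta$ differ on $a(\ell),\dots,\ell$, let $j$ be the first such index. Then (3) gives

$$
\frac{\beta_\ell^2}{p_\ell}\le\frac{(8\epsilon DW^{\ell+1-j})^2}{\epsilon M(MW^2)^{\ell-j}}\le\frac{64\epsilon D^2W^2}{M}.
$$

Otherwise, $\beta_\ell^2/p_\ell\le\beta_\ell\le8\epsilon D$. This second case requires $u_\ell=\theta_\ell$, which has $\mathsf Q$-probability $1/M$ given the queries of batch $i$. The conditional mean of (4) is therefore at most $144k\epsilon D^2W^2/M\le\epsilon W^4/(8M)$.

The chain rule yields $\mathrm{KL}(\mathsf Q\|\mathsf P)\le T\epsilon W^4/(8M)$. If $T<M/(\epsilon W^4)$, Pinsker's inequality shows that the success probability under $\mathsf P$ is below $1/2+1/4$. ∎

### B. Dimension-free adaptivity above the threshold

The exponent $3/2$ suggested by this construction is also sufficient. The reason is that, at essentially this cost, the probabilities of exponentially many rare events can be estimated to relative accuracy, even when each is rare at a different state-action pair.

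**Lemma 1** (Simultaneous relative estimation). Let Assumption 1 hold, let $\mathcal P$ be a finite set of pairs $(z,B)$ with $B\subseteq\mathcal X$, let $\gamma\in(0,1]$, and let $r\ge1$ be an integer. There is an $(r^2+1)$-batch procedure with budget

$$
O\Big(r^4d^5\gamma^{-3}\log\big(2r|\mathcal P|/\delta\big)\,\epsilon^{-\frac32-\frac3{2r}}\Big)
$$

that, with probability at least $1-\delta$, estimates $P_z(B)$ within $\gamma\max\{\epsilon,P_z(B)\}$ for every $(z,B)\in\mathcal P$.

The proof is given in the Appendix.

**Theorem 2** (Dimension-free number of batches). Under Assumption 1, for every integer $r\ge1$, Problem 1 can be solved with $r^2+1$ batches and budget

$$
O\Big(r^4d^6N^4\log\frac{2rdN}{\epsilon\delta}\;\epsilon^{-\frac32-\frac3{2r}}\Big).
$$

*Proof.* Put $\gamma=1/(26N)$ and $\zeta=\gamma\epsilon$. Fix a Euclidean $\zeta$-net of $[-1,1]^d$ with at most $(C\sqrt d/\zeta)^d$ points. A *candidate* is an $N$-tuple $(\theta_1,\dots,\theta_N)$ of net points. It defines

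$$
h_j(x)=\big[\min_u\theta_j^\top\phi(x,u)\big]_+,\qquad\Omega=\{x\in\mathcal X_S:\max_jh_j(x)\le\epsilon/2+\zeta\}.
$$

Let $h_0=0$, and let $g_j$ equal $h_j$ on $\Omega$ and $1$ elsewhere.

Choose at most $(C\sqrt d/\zeta)^d$ state-action pairs whose features form a $\zeta/\sqrt d$-net of all features. Apply Lemma 1 to all combinations of such a pair with a level set $\{g_j\ge i/K\}$ of a candidate, where $1\le i\le K=\lceil1/\zeta\rceil$. Then $\log|\mathcal P|=O(Nd\log(d/\zeta))$, which gives the stated budget.

Define $\widehat P_zg_j$ by averaging the $K$ estimates at the net pair nearest to $z$. Moving to the net and rounding $g_j$ down to a multiple of $1/K$ each cost at most $\zeta$. On the event of Lemma 1, for all candidates, $j$, and $z$,

$$
|\widehat P_zg_j-P_zg_j|\le\gamma P_zg_j+4\zeta.\tag{5}
$$

Accept a candidate if $\min_u\widehat P_{x,u}g_{j-1}\le g_j(x)+7\zeta$ for all $x\in\Omega$ and $1\le j\le N$. Return the union of the accepted sets.

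Consider an accepted candidate. For the minimizing pair $z$, (5) gives $(1-\gamma)P_zg_{j-1}\le g_j(x)+11\zeta\le\epsilon/2+12\zeta$. Thus $P_zg_{j-1}\le\epsilon$, and therefore $P_zg_{j-1}\le g_j(x)+12\zeta$. Induction in (1) gives $f_j^\Omega\le g_j+12j\zeta$. Hence $f_N^\Omega\le\epsilon/2+13N\zeta=\epsilon$ on $\Omega$, and the output is an $(N,\epsilon)$-PCIS.

Now let $\Omega^*$ be any $(N,\epsilon/2)$-PCIS, and write $f_j^*=f_j^{\Omega^*}$. Choose $\theta_j$ within $\zeta$ of $\int f_{j-1}^*\,d\nu\in[-1,1]^d$. Then $|h_j(x)-\min_uP_{x,u}f_{j-1}^*|\le\zeta$ for every $x$. It follows that $\Omega^*\subseteq\Omega$ and $g_j\le f_j^*+\zeta$ everywhere. For $x\in\Omega$,

$$
\min_uP_{x,u}g_{j-1}\le\min_uP_{x,u}f_{j-1}^*+\zeta\le g_j(x)+2\zeta\le\epsilon.
$$

By (5), this candidate is accepted, so the output contains $\Omega^*$. ∎

### C. Trading batches for samples below the threshold

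To go below $3/2$, we run a fixed-point search and redesign the experiment only when the current design becomes too noisy. The next lemma limits how often this happens.

**Lemma 2** (Growth of increasing sequences). Let Assumption 1 hold, let $0\le\psi_0\le\dots\le\psi_J\le1$ be functions on $\mathcal X$, and let $\tau>0$. Put $\varrho_t=\sup_zP_z\psi_t/\max\{\tau,P_z\psi_{t-1}\}$. Then

$$
\prod_{t=1}^J\Big(1+\tfrac12[\varrho_t-1]_+^2\Big)\le(1+\tau^{-2})^d.
$$

*Proof.* Let $v_t=\int(\psi_t-\psi_{t-1})\,d\nu$ and $V_t=\tau^2I+\sum_{i\le t}v_iv_i^\top$. In each coordinate, the absolute values of the $v_t$ sum to at most one. Hence $\operatorname{tr}V_J\le d(1+\tau^2)$ and $\det V_J\le(1+\tau^2)^d$.

Fix $z$ and put $\mu=\max\{\tau,P_z\psi_{t-1}\}$. The numbers $\phi(z)^\top v_i$, $i<t$, are nonnegative and sum to at most $\mu$, so $\phi(z)^\top V_{t-1}\phi(z)\le2\mu^2$. Also, $\phi(z)^\top v_t\ge P_z\psi_t-\mu$. Cauchy–Schwarz and a supremum over $z$ give $v_t^\top V_{t-1}^{-1}v_t\ge[\varrho_t-1]_+^2/2$. The result follows from $\det V_t=(1+v_t^\top V_{t-1}^{-1}v_t)\det V_{t-1}$. ∎

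**Theorem 3** (Exponent $1+d/k$). Under Assumption 1, for every $k\ge1$, Problem 1 can be solved with $k$ batches and budget

$$
O\Big(kd^4N^3\log\frac2\epsilon\;\log\frac{CkdN\log(2/\epsilon)}\delta\;(2/\epsilon)^{1+d/k}\Big).
$$

*Proof.* Set

$$
L=6(2/\epsilon)^{d/k},\quad\gamma=\frac1{64N},\quad J=\lceil Cd\log(2/\epsilon)\rceil,\quad Q=(N+1)J+1.
$$

Let $\iota=\log(2dkQ/\delta)$ and $n=\lceil4d^2L\iota/(\gamma^2\epsilon)\rceil$. A *batch on $Z$* consists of $Q$ groups, each containing $n$ samples at every point of a spanner of $Z$.

To estimate $P_zg$ on $Z$ for a function $g:\mathcal X\to[0,1]$, substitute the sample means from an unused group into (2). Call the result $\widehat P_zg$, and let $s(g)=\sup_{z\in Z}P_zg$, with $\sup\emptyset=0$. By Freedman's inequality and a union bound, with probability at least $1-\delta$ every estimate satisfies

$$
\sup_{z\in Z}|\widehat P_zg-P_zg|\le2d\Big(\sqrt{2s(g)\iota/n}+\iota/n\Big)\le\gamma\big(s(g)/L+\epsilon\big).\tag{6}
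$$

We work on this event. Start with $\Omega=\mathcal X_S$ and a batch on $Z=\mathcal X\times\mathcal U$, and proceed as follows.

1. Estimate $P_z(\Omega^c)$ on $Z$, and let $\hat s$ be the supremum of the estimates. If $\hat s>L\epsilon$, perform a *refresh*: discard from $Z$ the pairs whose estimate exceeds $2\hat s/L$, collect a batch on the new $Z$, and repeat this step.
2. Put $g_0=\mathsf 1_{\Omega^c}$. For $j=1,\dots,N$, put $g_j=1$ off $\Omega$ and, with $\min\emptyset=\infty$,
$$g_j(x)=\min\Big\{\epsilon,\ \min_{u:(x,u)\in Z}[\widehat P_{x,u}g_{j-1}]_+\Big\}\qquad(x\in\Omega).$$
3. If $g_N\le7\epsilon/8$ on $\Omega$, return $\Omega$. Otherwise delete the states with $g_N>5\epsilon/8$ and go to step 1.

The procedure aborts if it needs more than $k$ batches or $J$ passes through step 2.

**Effect of step 1.** Write $s=s(\mathsf 1_{\Omega^c})$. If $\hat s>L\epsilon$, then (6) gives $s\le2\hat s$, so the estimation error is at most $\hat s/(4L)$. Every discarded pair thus has $P_z(\Omega^c)>\epsilon$, and this remains true as $\Omega$ shrinks. For the retained set $Z'$,

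$$
\max\Big\{\epsilon,\sup_{z\in Z'}P_z(\Omega^c)\Big\}\le\frac{9\hat s}{4L}\le\frac{3s}L.\tag{7}
$$

If instead $\hat s\le L\epsilon$, then $s\le2L\epsilon$. Since $g_j\le\mathsf 1_{\Omega^c}+\epsilon$, each estimate in step 2 has error at most $4\gamma\epsilon=\epsilon/(16N)$.

**Correctness.** Define $F_j^\Omega$ by (1), with the values on $\Omega$ truncated at $\epsilon$ at every stage. These functions have the same monotonicity properties as $f_j^\Omega$, and $F_j^\Omega\le f_j^\Omega$. Discarded pairs do not affect the truncated minimum, so induction gives $|g_N-F_N^\Omega|\le\epsilon/16$.

At termination, $F_N^\Omega<\epsilon$ on $\Omega$. The truncation is then inactive at every stage, and $\Omega$ is an $(N,\epsilon)$-PCIS. A deleted state has $f_N^\Omega>9\epsilon/16$, so it lies in no $(N,\epsilon/2)$-PCIS contained in $\Omega$. By induction, $\Omega$ always contains every $(N,\epsilon/2)$-PCIS.

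**Number of passes.** Suppose that two consecutive passes, on $\Omega\supseteq\Omega'$, both fail to terminate. Then some $x\in\Omega'$ has $F_N^\Omega(x)\le11\epsilon/16$ and $F_N^{\Omega'}(x)>13\epsilon/16$. The action attaining the first value gives a pair $z$ with

$$
P_zF_{N-1}^\Omega\le11\epsilon/16,\qquad P_zF_{N-1}^{\Omega'}>13\epsilon/16.
$$

Apply Lemma 2 to the successive functions $F_{N-1}^\Omega$ with $\tau=11\epsilon/16$. Each ratio is at least $13/11$, so fewer than $J$ passes fail.

**Number of batches.** Suppose that $k$ refreshes are requested. Let $\psi_0=0$ and $\mu_0=\epsilon$. At refresh $t$, let $\psi_t=\mathsf 1_{\Omega^c}$, let $s_t$ be the value of $s$, and let $\mu_t$ be the left side of (7). With $\tau=\epsilon$,

$$
\varrho_t\ge\frac{s_t}{\mu_{t-1}}\ge\frac{L\mu_t}{3\mu_{t-1}},\qquad\text{so}\qquad\prod_{t=1}^k\varrho_t\ge(L/3)^k.
$$

Since $1+[\varrho-1]_+^2/2\ge\varrho^2/3$ for $\varrho\ge0$, Lemma 2 gives $(L^2/27)^k\le(1+\epsilon^{-2})^d$. This contradicts the choice of $L$. Hence the procedure does not abort. Its budget is $kQdn$. ∎

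### D. The threshold

Fix $N$ and $\delta=1/4$. Let $T^*(d,k,\epsilon)$ be the least worst-case budget of a $k$-batch procedure for Problem 1, and define

$$
e(d,k)=\limsup_{\epsilon\to0}\frac{\log T^*(d,k,\epsilon)}{\log(1/\epsilon)}.
$$

**Corollary 1** (Samples versus batches).

1. If $k\ge r^2+1$, then $e(d,k)\le\frac32+\frac3{2r}$. If $d>20k+3$, then $e(d,k)\ge\frac32-\frac{10k}{d-3}$.
2. If $d\ge41$, then $1+\frac d{4d+312k}\le e(d,k)\le1+\frac dk$.
3. If $d\ge41$ and $\epsilon$ is sufficiently small in terms of $d$ and $N$, the least number of batches that permits budget $\epsilon^{-1}\log^4(1/\epsilon)$ is $\Theta\big(d\log(1/\epsilon)/\log\log(1/\epsilon)\big)$, with absolute constants.

In particular,

$$
\lim_{k\to\infty}\sup_de(d,k)=\frac32,\qquad\sup_d\lim_{k\to\infty}e(d,k)=1.
$$

*Proof.* The upper bounds in parts 1 and 2 are Theorems 2 and 3. For the lower bounds, fix $m\ge9$, $h$, and $b$, and take the largest $n$ with $\epsilon(MW)^{2h}\le1$. As $\epsilon\to0$, we have $n\asymp\epsilon^{-1/(2h(m+2))}$, $W\le M$, and $M/W^4\asymp n^{m-8}$. Thus, whenever $k\le bh$ and $d\ge(2m+2)b+3$,

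$$
e(d,k)\ge1+\frac{m-8}{2h(m+2)}.
$$

For part 1, take $h=1$, $b=k$, and $m=\lfloor(d-3)/(2k)\rfloor-1$. For part 2, take $m=18$, $b=\lfloor(d-3)/38\rfloor\ge d/78$, and $h=\lceil k/b\rceil$.

For part 3, put $\Lambda=\log(1/\epsilon)$. Theorem 3 with $k=\lceil d\Lambda/\log\Lambda\rceil$ has budget $O_{d,N}(\Lambda^3/\epsilon)$. Conversely, suppose that $k\le d\Lambda$ batches suffice. Use the parameters of part 2 and $n=\lceil\Lambda\rceil$. Then $W=O_d(\Lambda^3)$, so for small $\epsilon$ we have $M/W^4>\Lambda^4$ and $MW\le\Lambda^{22}$. Theorem 1 forces $\epsilon(MW)^{2h}>1$. Hence $h>\Lambda/(44\log\Lambda)$, and $k>b(h-1)$ completes the proof. ∎

## IV. Application to Grow/Certify Shielding

The architecture of [1] first grows a tentative set and then certifies it. These two tasks have different adaptivity requirements.

**Corollary 2** (Certification of a given set). Let Assumption 1 hold and let $\Omega\subseteq\mathcal X_S$ be given. For every $k\ge1$, there is a $k$-batch test with budget $\operatorname{poly}(k,d,N,\log\frac2{\epsilon\delta})\,\epsilon^{-1-1/k}$ with the following guarantee. With probability at least $1-\delta$, it accepts if $\Omega$ is an $(N,\epsilon/2)$-PCIS and rejects if $\Omega$ is not an $(N,\epsilon)$-PCIS.

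*Proof.* Run steps 1 and 2 of Theorem 3 on $\Omega$ with $L=6\epsilon^{-1/k}$, and accept if $g_N\le7\epsilon/8$ on $\Omega$. Both guarantees follow from $|g_N-F_N^\Omega|\le\epsilon/16$, as before. Since $\Omega$ is fixed, $k$ refreshes would give $\epsilon\le(3/L)^k<\epsilon$ by (7). ∎

For example, four batches certify a set with about $\epsilon^{-5/4}$ transitions in every dimension. By Corollary 1, synthesis at that rate requires at least $(d-3)/40$ batches.

**Remark 1** (Scope of the lower bound). Theorem 1 covers arbitrary estimators, data reuse, and adaptive batch sizes. It holds for $N=1$, the case for which the shielding algorithms of [1] are written, and the sink provides the initial shield assumed there. It counts revisions of the query list, however. A learner that adapts within a rollout may use many batches between two shield updates, so the theorem does not bound that learner's number of shield updates.

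## V. Conclusion and Future Directions

With simulator access, the $\epsilon^{-2}$ scale of the confidence terms in [1] can be improved. A number of batches independent of the dimension attains every exponent above $3/2$ and none below it. Each exponent strictly between $1$ and $3/2$ requires, and is attained with, a number of batches proportional to $d$.

Several questions remain. We have not determined the constant in $1+\Theta(d/k)$ or optimized the polynomial factors. The procedure of Theorem 2 enumerates exponentially many candidates, and an efficient version would be useful. Finally, our hard instances use many actions, and the trade-off may differ when $|\mathcal U|$ is bounded.

## References

[1] K. Hashimoto, S. Kimura, K. Serizawa, J. Ikemoto, Y. Gao, and K. Cai, "Data-driven synthesis of probabilistic controlled invariant sets for linear MDPs," arXiv:2604.02727, 2026.

[2] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," *IEEE Trans. Autom. Control*, 2021.

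[3] Z. Wang and R. M. Jungers, "Data-driven computation of invariant sets of discrete time-invariant black-box systems," arXiv:1907.12075, 2019.

[4] C. Lu and H. Yi, "Learning chance-constrained MDPs with Bellman distributional certificates," arXiv:2609.30856, 2026.

[5] T. Kitamura et al., "Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice," *ICML*, 2023.

[6] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu, "Towards deployment-efficient reinforcement learning: Lower bound and optimality," *ICLR*, 2022.

[7] E. Johnson, C. Pike-Burke, and P. Rebeschini, "Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity," *ICLR*, 2024.

[8] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[9] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

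[10] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[11] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[12] Y. Ruan, J. Yang, and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," *STOC*, 2021.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[14] "Near-optimal PAC learning for low-rank MDPs," arXiv:2612.28975, 2026.

[15] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan, "Provably efficient reinforcement learning with linear function approximation," *COLT*, 2020.

[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

## Appendix: Proof of Lemma 1

We use the following form of the exponential-weights bound [10], in which $\mathbb E_{t-1}$ denotes conditional expectation given the past.

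**Lemma 3.** Let $g_1,\dots,g_n:\mathcal P\to[0,\Gamma]$ be adapted random functions, and let $q_t$ be the distribution with $q_t(p)\propto\exp(\sum_{i<t}g_i(p)/\Gamma)$. Suppose that $\mathbb E_{t-1}\sum_pq_t(p)g_t(p)\le v$ for all $t$. Then, with probability at least $1-2|\mathcal P|e^{-\iota}$,

$$
\frac1n\sum_{t=1}^n\mathbb E_{t-1}g_t(p)\le4v+\frac{4\Gamma\iota}n\qquad\text{for all }p\in\mathcal P.
$$

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the mean of $\sum_p\exp(\sum_tg_t(p)/\Gamma)$ is at most $|\mathcal P|e^{2nv/\Gamma}$. Thus $\sum_tg_t(p)\le2nv+\Gamma\iota$ for all $p$, except with probability $|\mathcal P|e^{-\iota}$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_t(\mathbb E_{t-1}g_t(p)/2-g_t(p))/\Gamma)$ is a supermartingale. Thus $\sum_t\mathbb E_{t-1}g_t(p)\le2\sum_tg_t(p)+2\Gamma\iota$ for all $p$, except with the same probability. ∎

*Proof of Lemma 1.* Fix a spanner of $\mathcal X\times\mathcal U$, and put $\pi_i=P_{z_i}$ and $\pi=\sum_i\pi_i$. Then $\pi(1)=d$, $P_z\le2\pi$, and $\|c(z)\|^2\le4d$. All samples from the $\pi_i$ used below are collected in one initial batch, and each is used once. Let $\iota=\log(6r^2|\mathcal P|/\delta)$.

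We first treat one scale. Suppose that $P_z(B)\le s\le1$ for every pair under consideration, and let $0<\zeta\le s$. We estimate all these probabilities within $\zeta$ using $r$ further batches. Set

$$
\kappa=\sqrt s,\qquad H=8d(8d/\zeta)^{1/r},\qquad n=\big\lceil Cr^2d^2H\iota\sqrt s/\zeta^2\big\rceil.
$$

For a pair $p=(z,B)$, a distribution $q$ on pairs, and a state $y$, define

$$
\begin{aligned}
a_p(y)&=\mathsf 1_B(y)c(z),& A_q(y)&=\sum_pq(p)a_p(y)a_p(y)^\top,\\
\Lambda_q(y)&=\kappa I+A_q(y),&\lambda_q(p,y)&=a_p(y)^\top\Lambda_q(y)^{-1}a_p(y).
\end{aligned}
$$

Then $0\le\lambda_q\le4d/\kappa$ and $\sum_pq(p)\lambda_q(p,y)\le d$.

We maintain a known function $\omega:\mathcal X\to[0,1]$, initially $1$, such that $P_z(\omega\mathsf 1_B)$ is the part of $P_z(B)$ still to be estimated. Each of $r$ stages performs Steps 1–3, analyzed conditionally on the earlier stages.

**Step 1: the design.** For $t=1,\dots,n$, take unused samples $y_t^i\sim\pi_i$, and apply Lemma 3 to

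$$
g_t(p)=\sum_{i=1}^d\omega(y_t^i)\lambda_{q_t}(p,y_t^i),
$$

with $\Gamma=4d^2/\kappa$ and $v=d\,\pi(\omega)$. Let $\rho=n^{-1}\sum_tq_t$. The map $\Lambda\mapsto a^\top\Lambda^{-1}a$ is convex on positive definite matrices, so

$$
\pi\big(\omega\lambda_\rho(p,\cdot)\big)\le4d\,\pi(\omega)+\frac{16d^2\iota}{\kappa n}\qquad\text{for all }p.\tag{8}
$$

**Step 2: the estimates.** Draw $p'_t=(z'_t,B'_t)$ independently from $\rho$, and obtain $y_t^0\sim P_{z'_t}$ for $t=1,\dots,n$ in one batch. Also take new unused samples $y_t^i\sim\pi_i$. Process these data in order, revealing $p'_t,y_t^0,\dots,y_t^d$ at time $t$.

Start a new sequence of weights $q_t$ as in Lemma 3, now with $g_t(p)=\xi_t(p)^2$, where

$$
\begin{aligned}
\tau_t(y)&=\sum_pq_t(p)\lambda_\rho(p,y),\qquad w_t=\omega\,\mathsf 1_{\{\tau_t\le H\}},\\
\xi_t(p)&=\sum_{i=0}^dw_t(y_t^i)\,(v_t^i)^\top\Lambda_\rho(y_t^i)^{-1}a_p(y_t^i).
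\end{aligned}
$$

Here $v_t^0=a_{p'_t}(y_t^0)$, and $v_t^i$ is $\kappa$ times the $i$th unit vector for $i\ge1$. Both $q_t$ and $w_t$ depend only on data revealed before time $t$. Since $|\xi_t(p)|\le8d^2/\kappa$, we may take $\Gamma=64d^4/s$.

By (2), the term $i=0$ has conditional mean $\sum_j\int w_t\,(A_\rho\Lambda_\rho^{-1}a_p)_j\,d\pi_j$. The other terms contribute $\sum_j\int w_t\,(\kappa\Lambda_\rho^{-1}a_p)_j\,d\pi_j$. Therefore

$$
\mathbb E_{t-1}\xi_t(p)=P_z(w_t\mathsf 1_B).\tag{9}
$$

Next, $\tau_t=\operatorname{tr}(\Lambda_\rho^{-1}A_{q_t})$, so $A_{q_t}\preceq H\Lambda_\rho$ wherever $w_t>0$. Cauchy–Schwarz gives

$$
\sum_pq_t(p)\xi_t(p)^2\le(d+1)\frac H\kappa\sum_{i=0}^d\|v_t^i\|^2.
$$

We have $\sum_{i\ge1}\|v_t^i\|^2=ds$. Moreover, $\mathbb E_{t-1}\|v_t^0\|^2\le4ds$, because $P_{z'_t}(B'_t)\le s$. Lemma 3 thus applies with $v=10d^2H\sqrt s$ and yields

$$
\frac1n\sum_t\mathbb E_{t-1}\xi_t(p)^2\le40d^2H\sqrt s+\frac{256d^4\iota}{sn}\qquad\text{for all }p.
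$$

Define $\omega^+=\omega-n^{-1}\sum_tw_t$. By (9) and Freedman's inequality, for all $p$,

$$
\Big|\frac1n\sum_t\xi_t(p)-P_z\big((\omega-\omega^+)\mathsf 1_B\big)\Big|=O\Big(\sqrt{\frac{d^2H\sqrt s\,\iota}n}+\frac{d^2\iota}{\kappa n}\Big).\tag{10}
$$

The choice of $n$ and $\zeta\le s$ make this at most $\zeta/(2r)$. Steps 1 and 2 fail with total probability at most $6|\mathcal P|e^{-\iota}=\delta/r^2$.

**Step 3: the remainder contracts.** Since $\omega^+=n^{-1}\sum_t\omega\mathsf 1_{\{\tau_t>H\}}$, Markov's inequality and (8) give

$$
\pi(\omega^+)\le\frac{4d}H\pi(\omega)+\frac{16d^2\iota}{\kappa nH}\le\frac12\Big(\frac\zeta{8d}\Big)^{1/r}\pi(\omega)+\frac\zeta{16}.
$$

Replace $\omega$ by $\omega^+$. After $r$ stages, $\pi(\omega)\le\zeta/4$, and hence $P_z(\omega\mathsf 1_B)\le\zeta/2$. By (10), the sum of the $r$ stage estimates is within $\zeta$ of $P_z(B)$.

**Step 4: all scales.** For $j=0,\dots,r-1$, apply the above to the surviving pairs with

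$$
s=\min\{1,3\epsilon^{j/r}\},\qquad\zeta=\gamma\epsilon^{(j+1)/r}.
$$

Initially all pairs survive. After scale $j$, retain those whose estimate is at most $2\epsilon^{(j+1)/r}$. They satisfy the hypothesis of the next scale. A pair that is not retained has $P_z(B)>\epsilon^{(j+1)/r}$, so its current estimate has error at most $\gamma P_z(B)$. At the last scale the error is at most $\gamma\epsilon$. Return the last estimate made for each pair.

There are $r^2$ stages, so the procedure uses $r^2+1$ batches and fails with probability at most $\delta$. Each stage uses $(2d+1)n$ samples. Finally,

$$
H\le64d^2\gamma^{-1}\epsilon^{-1/r},\qquad\sqrt s/\zeta^2\le2\gamma^{-2}\epsilon^{-3/2-1/(2r)},
$$

which gives the stated budget. ∎
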